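\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mx}{\overline{m}}

\begin{document}

\title{Data-independent convergence bounds for the Newton and Newton-Shamanskii methods in quasi-birth-death problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Newton and Newton-Shamanskii methods, started at zero and run in exact arithmetic, for the quadratic matrix equation of a quasi-birth-death process with $n$ phases. We prove that the number of steps needed to reduce the residual to $\varepsilon$ is bounded independently of the transition probabilities. No irreducibility or recurrence is assumed. For Newton's method with $n\geq2$ and $\varepsilon<1/24$, the worst-case number is $\Theta(n+\log(1/\varepsilon))$. It is $n+O(\log n)$ for fixed $\varepsilon$, and $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ for fixed $n$. For fixed $n$ and given costs of a factorization and a substitution, we also find the rule for updating the derivative that minimizes the worst-case cost to leading order as $\varepsilon\to0$. The main tool is an error bound for every solvable monotone quadratic system: the error is at most twice the change in the minimal solution caused by an explicit relative perturbation of the constant term. The size of this perturbation does not depend on the coefficients, and its exponential rate of decay is optimal.

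\vspace{2mm}\noindent\textbf{Keywords}: quadratic matrix equation, quasi-birth-death problems, Newton-Shamanskii method, monotone polynomial system, backward error, worst-case complexity.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between vectors or matrices, and minima of vectors, are taken entry by entry. We write $e$ for the vector of ones, $I$ for the identity, $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the infinity norm.

Our subject is the quadratic matrix equation (QME)
\begin{equation}\label{qme}
\Q(X)=AX^2+BX+C=0,
\end{equation}
whose $n\times n$ coefficients are only required to satisfy
\begin{equation}\label{data}
A\geq0,\qquad B+I\geq 0,\qquad C\geq0,\qquad (A+B+I+C)e\leq e .
\end{equation}
These matrices define a quasi-birth-death process (QBD) with $n$ phases. The minimal nonnegative solution $S$ of \eqref{qme} is its matrix of first passage probabilities \cite{blm}. Iterations for $S$ are usually stopped when the residual $\Q(X)$ is small. The residual is a backward error, since $X$ solves \eqref{qme} exactly once $C$ is replaced by $C-\Q(X)$.

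The standard algorithms include logarithmic reduction \cite{lr}, cyclic reduction \cite{blm} and Newton's method, whose monotone convergence was proved by Latouche \cite{lat}. Guo \cite{guo} applied the Newton-Shamanskii method, in which one factorization of the derivative serves for several steps. He proved monotone convergence for irreducible positive recurrent QBDs, and left open how often the derivative should be updated. The classical answers to this question, at regular roots \cite{brent} and at singular roots \cite{dk,kelley}, are local.

Global bounds come from the theory of monotone polynomial systems. Etessami, Wojtczak and Yannakakis \cite{ewy} and Stewart, Etessami and Yannakakis \cite{sey} showed that a decomposed Newton method approximates $S$ in a number of steps polynomial in the bit length of the data and the number of digits required. Esparza, Kiefer and Luttenberger \cite{ekl} proved that, after a threshold depending on the system, Newton's method in $N$ unknowns gains a bit every $N2^N$ steps. They also showed that $2^{N-1}$ steps per bit can be necessary. All these upper bounds involve the coefficients. This is unavoidable for the error $\|S-X\|$, even when $n=2$ (Example \ref{ex2}).

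In this paper we show that the residual behaves differently. For every QME satisfying \eqref{data}, the Newton iterates started at zero satisfy $\|\Q(X_K)\|\leq\varepsilon<1$ as soon as
\begin{equation}\label{headline}
K\geq n+14\log_2n+2\log_2(1/\varepsilon)+39 .
\end{equation}
The drift, the smallest transition probability and the conditioning play no role. The term $n$ is necessary when $n\geq2$ and $\varepsilon<1/24$. For fixed $n\geq2$ we determine the exact coefficient of $\log(1/\varepsilon)$ in the worst case, for any fixed number of steps per derivative. This answers the question of \cite{guo} in the sense of the asymptotic worst-case cost of meeting the residual test.

The proof has two parts. The first, Theorem \ref{thmA}, applies to every monotone quadratic system that has a nonnegative solution. For Newton's method it bounds the error after $K$ steps by twice the effect of a relative perturbation of size $4^{-K}K^{O(1)}$, with constants that depend only on the number of quadratic monomials. As a consequence, $2^{N-1}$ is the exact asymptotic worst-case number of Newton steps per bit for quadratic systems, which closes the gap in \cite{ekl}. The second part, Theorem \ref{thmB}, uses the level structure of a QBD to show that the \emph{square} of the error matrix becomes small, even while the error itself is large. The resulting residual bound fails for general quadratic systems (Example \ref{ex3}). All results concern exact arithmetic.

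Section 2 describes the method. Section 3 proves the upper bounds. Section 4 gives examples for the lower bounds and derives the updating rule. Section 5 concludes.

\section{Newton-Shamanskii Method}

It is convenient to work with a \emph{monotone quadratic system} (see \cite{ekl,poloni})
\begin{equation}\label{sys}
x=f(x)=c+Lx+b(x,x),\qquad x\in\mathbb{R}^N,
\end{equation}
where
\[
b(x,y)=\frac12\sum_{p=\{i,j\}}b_p\,(x_iy_j+x_jy_i).
\]
The vectors $c$, $b_p$ and the matrix $L$ are nonnegative. The sum is over at most $M$ unordered pairs, where $M\geq1$ and $i=j$ is allowed. We always assume that \eqref{sys} has a nonnegative solution. The fixed point iteration started at $0$ then increases to the minimal one, $x_*$, and $x_*\leq y$ whenever $y\geq0$ and $f(y)\leq y$. The residual is $r(x)=f(x)-x$, and the derivative is $f'(x)=L+2b(x,\cdot)$. QME \eqref{qme} is the case
\[
f(X)=C+(B+I)X+AX^2,\qquad r=\Q,\qquad N=n^2,\qquad M=n^3 .
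\]
A \emph{schedule} is a sequence of positive integers $m_0,m_1,\ldots$.

\vspace{3mm}
\noindent\textbf{Newton-Shamanskii algorithm.} Given $x_0$, stage $k=0,1,\ldots$ computes
\begin{align}
x_{k,0}&=x_k,\nonumber\\
x_{k,s+1}&=x_{k,s}+\sum_{j\geq0}f'(x_k)^j\,r(x_{k,s}),\qquad s=0,\ldots,m_k-1,\label{ns}\\
x_{k+1}&=x_{k,m_k}.\nonumber
\end{align}

Unless stated otherwise, $x_0=0$. Newton's method is the schedule $m_k\equiv1$. The series in \eqref{ns} converges by Lemma \ref{mono} below, and its sum $h$ solves $(I-f'(x_k))h=r(x_{k,s})$. So \eqref{ns} is the usual iteration whenever that is defined, and it also covers degenerate data. For the QME the correction solves
\[
AZX_k+(AX_k+B)Z=-\Q(X_{k,s}),
\]
so a stage needs one QZ factorization and $m_k$ back substitutions \cite{guo}.

The rates will be expressed through the numbers
\[
\tau_0=1,\qquad \tau_{s+1}=\tau_s-\tfrac12\tau_s^2,\qquad \Pi_K=\prod_{k<K}\tau_{m_k}.
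\]
Thus $\tau_1=1/2$ and $\tau_2=3/8$. This recursion describes the chord method at a double root \cite{dk}. Indeed, for $x=(1+x^2)/2$ one has $1-x_{k,s}=\Pi_k\tau_s$. Since $1/\tau_{s+1}-1/\tau_s=1/(2-\tau_s)$,
\begin{equation}\label{tau}
1+s/2\leq1/\tau_s\leq1+s .
\end{equation}
For a schedule of length $K\geq1$ with largest entry $\mx$, put
\begin{equation}\label{theta}
\theta_M(m_0,\ldots,m_{K-1})=\min\Big\{\prod_{k<K}\frac1{m_k+1},\ \ 8\big[M(K+1)(\mx+1)^4\big]^M\,\Pi_K^2\Big\}.
\end{equation}
This number is at most $1/2$ and does not involve the coefficients.

\section{Convergence Analysis}

\subsection{Preliminary}

We shall often use the following fact, which follows by repeated substitution. For nonnegative $y$, $g$ and $T$,
\begin{equation}\label{neumann}
y\geq g+Ty\quad\Longrightarrow\quad y\geq\sum_{j\geq0}T^jg .
\end{equation}
Call $x$ \emph{admissible} if $0\leq x\leq x_*$ and $r(x)\geq0$. Part (a) of the next lemma is the monotonicity property of \cite{guo}, without the nonsingularity assumption.

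\begin{lemma}\label{mono}
Let $x_0$ be admissible.
\begin{itemize}
\item[(a)] The iterates \eqref{ns} are well defined, admissible and nondecreasing. With $h_s=x_{k,s}-x_k$,
\begin{equation}\label{res}
r(x_{k,s+1})=b(h_{s+1},h_{s+1})-b(h_s,h_s).
\end{equation}
\item[(b)] Let $\tilde f$ be obtained from $f$ by replacing $c$ with $\tilde c$, where $0\leq\tilde c\leq c$. If $\tilde x_0\leq x_0$ is admissible for $\tilde f$, then the iterates of $\tilde f$ with the same schedule satisfy $\tilde x_{k,s}\leq x_{k,s}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $x_{k,s}\geq x_k$ is admissible, and let $d=x_*-x_{k,s}$. Then
\[
d=r(x_{k,s})+f'(x_{k,s})d+b(d,d)\geq r(x_{k,s})+f'(x_k)d .
\]
By \eqref{neumann} the series converges and $x_{k,s}\leq x_{k,s+1}\leq x_*$. Now take the expansion
\[
r(x_k+h)=r(x_k)-(I-f'(x_k))h+b(h,h)
\]
at $h=h_{s+1}$ and at $h=h_s$, and subtract. This gives \eqref{res}, so $r(x_{k,s+1})\geq0$.

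(b) Suppose that $\tilde x_k\leq x_k$ and $\tilde x_{k,s}\leq x_{k,s}$, and let $y=x_{k,s+1}-\tilde x_{k,s}\geq0$. Taylor's formula gives $f(x_{k,s})\geq\tilde f(\tilde x_{k,s})+f'(\tilde x_k)(x_{k,s}-\tilde x_{k,s})$. Hence
\[
x_{k,s+1}=f(x_{k,s})+f'(x_k)(x_{k,s+1}-x_{k,s})\geq\tilde f(\tilde x_{k,s})+f'(\tilde x_k)y .
\]
Thus $y\geq\tilde r(\tilde x_{k,s})+f'(\tilde x_k)y$, and \eqref{neumann} yields $y\geq\tilde x_{k,s+1}-\tilde x_{k,s}$.
\end{proof}

\begin{lemma}\label{scalar}
Let $\alpha,\beta,t\in[0,1]$, $0\leq\alpha'\leq\min(\alpha,t)$ and $0\leq\beta'\leq\min(\beta,t)$. Then
\[
\alpha\beta-(\alpha-\alpha')(\beta-\beta')\leq(t-t^2/2)(\alpha+\beta).
\]
\end{lemma}

\begin{proof}
If $\alpha,\beta\geq t$, the left side is at most $t(\alpha+\beta)-t^2$, and $\alpha+\beta\leq2$ gives the claim. If, say, $\alpha<t$, then $(1+t)\alpha\beta\leq t\beta+t\alpha$. The left side is at most $\alpha\beta$, and $t/(1+t)\leq t-t^2/2$.
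\end{proof}

The next lemma is an application of the duality principle for random walks \cite[Ch.~XII]{feller}.

\begin{lemma}\label{walk}
Consider a random walk on $\mathbb{Z}$, started at $t\geq0$, whose step distribution may be defective and has no mass at $0$. The expected number of its visits to $t$ before it first becomes negative is at most $2(t+1)$.
\end{lemma}

\begin{proof}
We must add the probabilities of all nonnegative paths from $t$ to $t$. Split such a path at the first time it attains its minimum $a\in\{0,\ldots,t\}$. For given $a$, the first pieces have total probability at most $1$.

Reversing the order of the steps turns the second piece into a path from $a$ to $t$ that never exceeds $t$. This is a first passage to $t$ followed by excursions strictly below $t$. Let $\zeta$ be the total probability of one such excursion. By reversal, excursions strictly above $t$ also have total probability $\zeta$. The two kinds are disjoint because there are no zero steps, so $\zeta\leq1/2$. The second pieces therefore have total probability at most $1/(1-\zeta)\leq2$.
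\end{proof}

We quote the following result, known as Hal\'asz's lemma. The exact minimum of the maximum modulus is $[\cos(\pi/(2q+2))]^{-(q+1)}$, by Lachance, Saff and Varga \cite{lsv}.

\begin{lemma}\label{halasz}
For every integer $q\geq1$ there is a polynomial $\varphi$ of degree at most $q$ with $\varphi(0)=1$, $\varphi(1)=0$ and $|\varphi(z)|\leq\exp(2/q)$ for $|z|\leq1$.
\end{lemma}

It yields an entrywise inequality in the spirit of the Nikolskii inequalities for exponential sums \cite{be} and of the hitting time bounds in \cite{npz}.

\begin{lemma}\label{smooth}
Let $T\geq0$ be an $n\times n$ matrix with $\rho(T)\leq1$, and let $\kappa=20n^2$. Then
\[
T^t\leq\frac{\kappa}{t}\sum_{s=0}^{t-1}T^s\qquad\text{for all integers }t\geq\kappa .
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor t/(2n)\rfloor$, so that $q\geq10n$ and $q\geq2t/(5n)$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $T$. Take $\varphi$ from Lemma \ref{halasz} and put $\psi(z)=1-\prod_i\varphi(\lambda_iz)$. Then $\psi(0)=0$. By Parseval's identity applied to $1-\psi$, the squared moduli of the coefficients of $\psi$ add up to at most
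\[
\exp(4n/q)-1\leq8n/q\leq\kappa/t .
\]
By the Cauchy--Schwarz inequality, $\psi(z)^2=\sum_{s=1}^{2nq}a_sz^s$ with $|a_s|\leq\kappa/t$.

The polynomial $z^{2nq}(1-\psi(1/z)^2)$ is divisible by $\prod_iz^q\varphi(\lambda_i/z)$, and the $i$th factor vanishes at $\lambda_i$. The Cayley--Hamilton theorem therefore gives $T^{2nq}=\sum_{s=1}^{2nq}a_sT^{2nq-s}$. Multiply by $T^{t-2nq}$ and take absolute values.
\end{proof}

\subsection{Error bound for monotone quadratic systems}

In Lemmas \ref{crude}--\ref{regular} we assume that $\rho(f'(x_*))<1$. The assumption is removed in Theorem \ref{thmA}. Write
\[
d_k=x_*-x_k,\quad d_{k,s}=x_*-x_{k,s},\quad J=I-f'(x_*),\quad J_k=I-f'(x_k),
\]
and denote the $i$th component of $d_k$ by $d_k(i)$. Then $J_k=J+2b(d_k,\cdot)$, and both $J$ and $J_k$ have nonnegative inverses. Taylor's formula at $x_*$ reads
\begin{equation}\label{rd}
r(x_*-d)=Jd+b(d,d).
\end{equation}
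Inserting this in \eqref{ns} gives
\begin{equation}\label{err}
d_{k,s+1}=J_k^{-1}\Phi_k(d_{k,s}),\qquad \Phi_k(z)=b(d_k,d_k)-b(d_k-z,d_k-z).
\end{equation}

We measure the error in two ways. The first uses $v=J^{-1}e>0$, which is a cone vector in the sense of \cite{ekl}. Since $Jv\geq0$,
\begin{equation}\label{cone}
2J_k^{-1}b(d_k,v)\leq v .
\end{equation}
Put $y_k(i)=d_k(i)/v(i)$. For the second, fix a vector $u\geq0$ and define
\[
w^T=u^TJ^{-1},\qquad \ell_k^T=w^TJ_k=u^T+2w^Tb(d_k,\cdot),
\]
\[
\omega_k(p)=(w^Tb_p)\,d_k(i)\,d_k(j)\qquad\text{for }p=\{i,j\}.
\]
These definitions give
\begin{equation}\label{ell}
u\leq\ell_{k+1}\leq\ell_k,\qquad \ell_k(i)\,d_k(i)\geq\omega_k(p)\quad\text{for }i\in p .
\end{equation}

The first estimate is a quantitative counterpart of a familiar fact: on formal power series, a stage multiplies the order of the approximation by $m_k+1$. See \cite{pss} for Newton's method.

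\begin{lemma}\label{crude}
We have $w^Tr(x_{k+1})\leq w^Tr(x_k)/(m_k+1)$.
\end{lemma}

\begin{proof}
Let $m=m_k$ and $\nu_s=w^Tr(x_{k,s})$. By \eqref{rd}, $\nu_s=u^Td_{k,s}+w^Tb(d_{k,s},d_{k,s})$. So $\nu_s$ is nonincreasing, and
\[
\ell_k^Td_k=2\nu_0-u^Td_k,\qquad \ell_k^Td_{k+1}\geq2\nu_m-u^Td_{k+1}.
\]
By \eqref{ns}, $\nu_s=\ell_k^T(d_{k,s}-d_{k,s+1})$ for $s<m$. Therefore
\[
\nu_0+(m-1)\nu_m\leq\sum_{s<m}\nu_s=\ell_k^T(d_k-d_{k+1})\leq2\nu_0-2\nu_m .\qedhere
\]
\end{proof}

For Newton's method, the argument of \cite{ekl} shows that $\max_iy_k(i)$ is at least halved at each step. Passing from this maximum back to the error costs the ratio between components of $v$, which is unbounded. The next lemma replaces the maximum by a local statement. It traces the error in any component back to one monomial that had both a large error and a large weight in the previous stage.

\begin{lemma}\label{key}
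Let $0<\eta<1$, and let $l$ be an index with $\ell_k(l)d_{k+1}(l)>0$. Then there is a pair $p=\{i,j\}$, labelled so that $y_k(i)\geq y_k(j)$, such that
\begin{itemize}
\item[(a)] $y_k(i)\geq(1-\eta)\,y_{k+1}(l)/\tau_{m_k}$,
\item[(b)] $y_k(j)\geq(1-\eta)\,y_{k+1}(l)$,
\item[(c)] $\omega_k(p)\geq\eta\,\ell_k(l)\,d_{k+1}(l)/(m_kM)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=m_k$ and $\Lambda=(1-\eta)y_{k+1}(l)/\tau_m$. Let $\mathcal{G}$ be the set of pairs satisfying (a) and (b), and put
\[
a=\sum_{p=\{i,j\}\in\mathcal{G}}b_p\,d_k(i)\,d_k(j).
\]
Split $d_{k,s}=z_s+g_s$, where $z_0=d_k$ and $z_s=\min(d_{k,s},\tau_s\Lambda v)$ for $1\leq s\leq m$. We claim that
\begin{equation}\label{claim}
\Phi_k(z_s)\leq a+2\tau_{s+1}\Lambda\,b(d_k,v),\qquad 0\leq s<m .
\end{equation}

To see this, compare the coefficients of $b_p$. Let $\alpha=y_k(i)\geq\beta=y_k(j)$, $\alpha'=z_s(i)/v(i)$ and $\beta'=z_s(j)/v(j)$. After division by $v(i)v(j)$, the coefficient on the left is
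\[
\alpha\beta-(\alpha-\alpha')(\beta-\beta')\leq\alpha\beta,
\]
and that of the last term of \eqref{claim} is $\tau_{s+1}\Lambda(\alpha+\beta)$. If $p\in\mathcal{G}$, the left coefficient is covered by $a$. If (b) fails, then $\beta<\tau_m\Lambda\leq\tau_{s+1}\Lambda$, which suffices. If (a) fails, then $\alpha,\beta<\Lambda$ and $\alpha',\beta'\leq\tau_s\Lambda$, also when $s=0$. After scaling by $\Lambda$, Lemma \ref{scalar} applies with $t=\tau_s$. This proves \eqref{claim}.

Next,
\[
\Phi_k(d_{k,s})-\Phi_k(z_s)=b(2d_k-z_s-d_{k,s},\,g_s)\leq2b(d_k,g_s).
\]
Together with \eqref{err}, \eqref{cone} and \eqref{claim}, this gives
\[
d_{k,s+1}\leq\tau_{s+1}\Lambda v+J_k^{-1}\big(a+2b(d_k,g_s)\big).
\]
The last term is nonnegative, so it bounds $g_{s+1}$. Since $\ell_k^TJ_k^{-1}=w^T$,
\[
\ell_k^Tg_{s+1}\leq w^Ta+2w^Tb(d_k,g_s)\leq w^Ta+\ell_k^Tg_s .
\]
We have $g_0=0$, and $g_m(l)=\eta\,d_{k+1}(l)$ by the choice of $\Lambda$. Hence
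\[
0<\eta\,\ell_k(l)\,d_{k+1}(l)\leq\ell_k^Tg_m\leq m\,w^Ta=m\sum_{p\in\mathcal{G}}\omega_k(p).
\]
As $\mathcal{G}$ has at most $M$ elements, one of them satisfies (c).
\end{proof}

Each use of (c) loses a factor. However, between two occurrences of the same monomial its unknown coefficient cancels, and (a) and (b) can be used instead. So the loss is incurred at most $M$ times.

\begin{lemma}\label{regular}
For $K\geq1$ we have $d_K\leq\theta_M(m_0,\ldots,m_{K-1})\,J^{-1}c$.
\end{lemma}

\begin{proof}
Fix $l$ with $d_K(l)>0$ and let $u$ be the $l$th unit vector. Then $w^Tr(x_0)=(J^{-1}c)(l)$. By \eqref{rd}, $d_K(l)\leq w^Tr(x_K)$. So Lemma \ref{crude} gives the bound with the first term in \eqref{theta}.

For the second term, take $\eta=1/(K+1)$, $i_K=l$ and $\Omega_K=d_K(l)$. For $k=K-1,\ldots,0$, apply Lemma \ref{key} to the index $i_{k+1}$. Call the resulting pair $p_k=\{i_k,j_k\}$, and put $\Omega_k=\omega_k(p_k)$. The lemma applies each time, because $\ell_k(i_{k+1})d_{k+1}(i_{k+1})\geq\Omega_{k+1}>0$ by \eqref{ell}. Write
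\[
Y_k=y_k(i_k),\qquad Z_k=y_k(j_k)\leq Y_k,\qquad q_k=\frac{\tau_{m_k}}{1-\eta}.
\]
By \eqref{tau}, $\tau_{m_k}\geq1/(\mx+1)$. So (a), (b) and (c) give
\begin{gather}
Y_{k+1}\leq q_kY_k,\qquad Y_{k+1}\leq(\mx+1)q_kZ_k,\label{YZ}\\
\Omega_{k+1}\leq M(K+1)(\mx+1)^3q_k^2\,\Omega_k .\label{Om}
\end{gather}

Suppose that $p_s=p_t$ with $s<t<K$. By \eqref{YZ},
\[
\frac{\Omega_t}{\Omega_s}=\frac{Y_tZ_t}{Y_sZ_s}\leq\frac{Y_t}{Y_s}\cdot\frac{Y_t}{Z_s}\leq(\mx+1)\prod_{k=s}^{t-1}q_k^2 .
\]
The resulting bound on $\Omega_t/\Omega_s$ is trivially true for $s=t$. With \eqref{Om} we obtain
\begin{equation}\label{block}
\Omega_{t+1}\leq M(K+1)(\mx+1)^4\,\Omega_s\prod_{k=s}^{t}q_k^2\qquad\text{if }s\leq t\text{ and }p_s=p_t .
\end{equation}
Start with $s=0$, let $t$ be the last index with $p_t=p_s$, and repeat with $s=t+1$. This divides $\{0,\ldots,K-1\}$ into at most $M$ intervals, since different intervals begin with different pairs. Multiplying the inequalities \eqref{block} gives
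\[
d_K(l)\leq\big[M(K+1)(\mx+1)^4\big]^M(1+1/K)^{2K}\,\Pi_K^2\,\Omega_0 .
\]
Finally, $(1+1/K)^{2K}<8$ and $\Omega_0\leq w^Tb(d_0,d_0)\leq w^Tr(x_0)$.
\end{proof}

For $0\leq z\leq1$, let $x_*[z]$ be the minimal nonnegative solution of \eqref{sys} with $c$ replaced by $zc$.

\begin{theorem}\label{thmA}
Suppose that \eqref{sys} has a nonnegative solution and at most $M$ quadratic monomials. Let $x_0=0$, let $K\geq1$, and let $\theta=\theta_M(m_0,\ldots,m_{K-1})$ for an arbitrary schedule. Then
\[
0\leq x_*-x_K\leq2\big(x_*-x_*[1-\theta]\big).
\]
\end{theorem}

\begin{proof}
Let $\tilde x=x_*[1-\theta]$, $a=x_*-\tilde x\geq0$ and $T=f'(\tilde x)$. Then $a=\theta c+Ta+b(a,a)$, so \eqref{neumann} gives $\theta\sum_jT^jc\leq a$.

Let $U$ be the support of $\tilde x$. The iterates $\tilde x_k$ of the perturbed system vanish outside $U$. On $U$ they are the iterates of the system obtained by setting the other unknowns to zero. The derivative of that system at its minimal solution $\tilde x_U$ is the principal submatrix $T_U$. Put $g=\sum_jT_U^jc_U$, so that $\theta g\leq a_U$.

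On the interval $0\leq x\leq\tilde x_U$, the right side of the restricted system is at most $c_U+T_Ux$. Induction on the fixed point iteration gives $\tilde x_U\leq g$, so $g>0$. Also $T_U^jg\to0$, being the tail of a convergent series. Hence $\rho(T_U)<1$, and Lemma \ref{regular} gives $(\tilde x-\tilde x_K)_U\leq\theta g\leq a_U$. By Lemma \ref{mono}(b),
\[
x_*-x_K\leq a+(\tilde x-\tilde x_K)\leq2a .\qedhere
\]
\end{proof}

The factor $\Pi_K^2$ in \eqref{theta} is optimal. For $x=(1+x^2)/2$ the error is $\Pi_K$ and $x_*-x_*[1-\theta]=\sqrt\theta$, so the conclusion requires $\theta\geq\Pi_K^2/4$.

For Newton's method $\Pi_K^2=4^{-K}$, and this has a combinatorial meaning. Newton iterates are sums over derivation trees of bounded Strahler number \cite{ls}, and a uniform binary tree of size $s$ has Strahler number about $\log_4s$ \cite{frv}. Lemma \ref{regular} is a one-sided form of this law for arbitrary weights and finitely many types.

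\begin{corollary}\label{bits}
For each solvable system \eqref{sys} in $N$ unknowns, Newton's method started at zero attains $\|x_*-x_K\|\leq2^{-i}$ within $2^{N-1}i+O(\log i)$ steps as $i\to\infty$. The implied constant depends on the system.
\end{corollary}

\begin{proof}
We may delete the zero components and assume $x_*>0$. Let $a=x_*-x_*[1-\theta]$ and $T=f'(x_*)$. Since $\theta_M=O(K^M4^{-K})$, it suffices to show that $\|a\|=O(\theta^{2^{-N}})$ as $\theta\to0$. Square root estimates of this kind appear in \cite{ekl,sey}, and we include a short proof.

As $\theta\downarrow0$, the vectors $x_*[1-\theta]$ increase to a solution, which must be $x_*$. So the previous proof gives $\rho(T)\leq1$. Moreover
\[
a=\theta c+Ta-b(a,a)\geq\tfrac12Ta .
\]
Order the strongly connected classes of $T$ so that each depends only on itself and earlier ones. Let $U$ be a class, and let $\pi>0$ be a left Perron vector of $T_U$. Let $\alpha$ be the maximum of $\theta$ and the components of $a$ in earlier classes. Then
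\[
(1-\rho(T_U))\,\pi^Ta_U+\pi^Tb(a,a)_U=O(\alpha).
\]
If $\rho(T_U)<1$, this gives $a_U=O(\alpha)$.

Let $\rho(T_U)=1$. Then some equation of $U$ contains a quadratic monomial with both unknowns in $U$. Otherwise these equations, with the other unknowns fixed at $x_*$, read $x_U=T_Ux_U+g$ with $g\geq0$. Multiplication by $\pi^T$ forces $g=0$, and minimality then contradicts $x_*>0$. Hence the product of two components of $a_U$ is $O(\alpha)$. All components of $a_U$ are comparable because $a\geq Ta/2$, so $a_U=O(\sqrt\alpha)$. There are at most $N$ classes, and the estimate follows.
\end{proof}

The coefficient $2^{N-1}$ matches the lower bound in \cite[\S7]{ekl}.

\subsection{Residual bound for quasi-birth-death problems}

Consider the Markov chain on $\mathbb{Z}\times\{1,\ldots,n\}$ in which $A$, $B+I$ and $C$ give the transitions that change the level by $+1$, $0$ and $-1$. Any missing probability kills the chain. A \emph{passage} $\gamma$ is a finite path from level $0$ that ends at its first visit to level $-1$. Its weight $P(\gamma)$ is the $n\times n$ matrix that has the probability of $\gamma$ in the position (initial phase, final phase) and zeros elsewhere. It is classical that $S=\sum_\gamma P(\gamma)$, and that $S^t$ describes the first passage $t$ levels down \cite{blm}.

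For $t\geq0$, let $G_t$ be the total weight of the passages that stay below level $t$, and let $F_t=S-G_t$. Let $(H_t)_{ij}$ be the probability that the chain started at $(0,i)$ reaches level $t$ before level $-1$, and is in phase $j$ on arrival. The matrices $S$ and $H_t$ are substochastic, $F_t$ is nonincreasing in $t$, and
\begin{equation}\label{GF}
G_0=0,\qquad G_{t+1}=\sum_{j\geq0}(B+I+AG_t)^jC,\qquad F_t=H_tS^{t+1}.
\end{equation}

We first bound the error by an average of the truncation errors $F_t$. Applying Theorem \ref{thmA} directly to \eqref{qme} would not suffice, because the chain can oscillate among a few levels for an arbitrarily long time. The first $n$ stages remove these oscillations.

\begin{lemma}\label{height}
Let $K\geq n+1$, $\theta=\theta_{n^3}(m_n,\ldots,m_{K-1})$ and $h=\lfloor\theta^{-1/2}\rfloor$. Then
\[
S-X_K\leq\frac{8n}{h^2}\sum_{t=1}^{h}t\,F_{t-1}.
\]
\end{lemma}

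\begin{proof}
The first step of stage $k$ satisfies
\[
X_{k,1}=C+(B+I+AX_k)X_{k,1}+A(X_{k,1}-X_k)X_k .
\]
By \eqref{neumann}, \eqref{GF} and induction, $X_k\geq G_k$. The matrix $G_n$ is admissible, because
\[
R:=\Q(G_n)=A(G_n-G_{n-1})G_n\geq0 .
\]
The substitution $X=G_n+Y$ turns \eqref{qme} into the monotone quadratic system
\begin{equation}\label{shift}
Y=R+(B+I)Y+AG_nY+AYG_n+AY^2,
\end{equation}
whose minimal nonnegative solution is $F_n$. The iteration \eqref{ns} commutes with this translation. Let $z=1-\theta$, and let $Y[z]$ be the minimal solution of \eqref{shift} with $zR$ in place of $R$. Since $X_n\geq G_n$, Lemma \ref{mono}(b) and Theorem \ref{thmA} give
\begin{equation}\label{step1}
S-X_K\leq2(F_n-Y[z]).
\end{equation}

Call a time of a passage, other than its last, a \emph{move} if the current phase has occurred earlier in the passage and its latest earlier occurrence was at a different level. Let $D(\gamma)$ be the number of moves. Call $\gamma$ \emph{tall} if it reaches level $n$. A tall passage visits $n+1$ nonnegative levels, so some phase occurs at two of them and $D(\gamma)\geq1$. We claim that
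\begin{equation}\label{step2}
Y[z]\geq\sum_{\gamma\text{ tall}}z^{D(\gamma)}P(\gamma).
\end{equation}

Let $W_j$ be the part of this sum with $\gamma$ of length at most $j$. A tall passage has one of two forms. It may be a step within level $0$ followed by a tall passage $\gamma'$, and then $D(\gamma)\geq D(\gamma')$. Or it is an upward step followed by a shifted passage $\gamma_1$ and a passage $\gamma_2$, and then $D(\gamma)\geq D(\gamma_1)+D(\gamma_2)$. If neither $\gamma_1$ nor $\gamma_2$ is tall, the highest level of $\gamma_1$ before the shift is exactly $n-1$. These passages have total weight $R$, and for them we use $D(\gamma)\geq1$. Thus
\[
W_{j+1}\leq zR+(B+I)W_j+AG_nW_j+AW_jG_n+AW_j^2 .
\]
As $W_0=0$, induction gives $W_j\leq Y[z]$, which proves \eqref{step2}.

Let $D_{t,a}(\gamma)$ be the number of moves at which the state is $(t,a)$. Since $1-z^D\leq\min(1,\theta D)$, inequality \eqref{step2} yields
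\begin{equation}\label{step3}
F_n-Y[z]\leq F_h+\theta\sum_{t=0}^{h-1}\sum_{a=1}^n\sum_\gamma D_{t,a}(\gamma)P(\gamma).
\end{equation}
Start the chain at $(0,i)$. Let $\pi$ be the probability that it visits $(t,a)$ before level $-1$, and let $\nu$ be the expected number of moves at $(t,a)$ before level $-1$. By the Markov property, the $(i,j)$ entry of the innermost sum in \eqref{step3} is $\nu\,(S^{t+1})_{aj}$.

From the first visit to $(t,a)$ on, list the levels at which phase $a$ occurs, and delete consecutive repetitions. By spatial homogeneity and the strong Markov property, this list is a possibly defective random walk without zero steps. Each move counted by $\nu$ is a separate visit of this walk to $t$ before it becomes negative. Lemma \ref{walk} gives $\nu\leq2(t+1)\pi$. Also $\pi\,(S^{t+1})_{aj}\leq(F_t)_{ij}$. Hence
\[
F_n-Y[z]\leq F_h+2n\theta\sum_{t=1}^ht\,F_{t-1}.
\]
Now $\theta\leq h^{-2}$, and $F_h\leq2h^{-2}\sum_{t=1}^htF_{t-1}$ by monotonicity. The lemma follows from \eqref{step1} and $4n+4\leq8n$.
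\end{proof}

The matrices $F_t$ can tend to zero arbitrarily slowly, but their products cannot. In words, two consecutive passages are unlikely both to be high.

\begin{lemma}\label{product}
For all $s,t\geq1$ we have $\|F_{s-1}F_{t-1}\|\leq2400\,n^5/\min(s,t)$.
\end{lemma}

\begin{proof}
Let $g=\min(s,t)$, $H=H_{g-1}$, $\Gamma_j=I+S+\cdots+S^{j-1}$ and $\kappa=20n^2$. Since $F_{s-1}F_{t-1}\leq F_{g-1}^2=HS^gHS^g$, it suffices to prove
\[
\|S^gH\|\leq6n\kappa^2/g .
\]
This is trivial if $g<\kappa^2$, so assume $g\geq\kappa^2$.

We first show that
\begin{equation}\label{diag}
(\Gamma_gH)_{aa}\leq1\qquad\text{for all }a .
\end{equation}
Let $\beta=e-Se$. We have $S=G_{g-1}+HS^g$, and $He+G_{g-1}e\leq e$ because the two events are disjoint. Therefore
\[
H\Gamma_g\beta=He-HS^ge=He+G_{g-1}e-Se\leq\beta .
\]
If every row sum of $A+B+I+C$ is less than $1$, then $\beta>0$. In that case $\rho(\Gamma_gH)=\rho(H\Gamma_g)\leq1$, which implies \eqref{diag}. In general, multiply $A$, $B+I$ and $C$ by $\lambda<1$ and let $\lambda\uparrow1$. The matrices $S$ and $H$ are sums over paths, so they converge by monotone convergence.

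Let $q=\lfloor g/\kappa\rfloor$, so that $\kappa\leq q\leq g$ and $q\geq g/(2\kappa)$. By Lemma \ref{smooth}, $\Gamma_{j+1}\leq(1+\kappa/g)\Gamma_j$ for $j\geq g$. Hence $\Gamma_{g+q}\leq3\Gamma_g$, that is,
\begin{equation}\label{extend}
S^g\Gamma_q\leq2\Gamma_g .
\end{equation}

Start the chain at $(0,i)$. Let $\mathcal{E}_j$ be the event that it reaches level $-j$, and that after first doing so it reaches level $g-1-j$ before level $-j-1$, arriving in phase $a$. This event has probability $(S^jH)_{ia}$. So $(\Gamma_qH)_{ia}$ is the expected number of the events $\mathcal{E}_0,\ldots,\mathcal{E}_{q-1}$ that occur.

Suppose that $\mathcal{E}_j$ is the first of them to occur. At the stopping time when it is completed, the chain is at $(g-1-j,a)$ and has not been below level $-j$. The conditional probability of $\mathcal{E}_{j+k}$, $k\geq1$, is then $(S^{g-1+k}H)_{aa}$. By \eqref{extend} and \eqref{diag},
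\[
(\Gamma_qH)_{ia}\leq1+(S^g\Gamma_qH)_{aa}\leq3 .
\]
A second application of Lemma \ref{smooth} gives
\[
\|S^gH\|\leq\|S^qH\|\leq\frac\kappa q\,\|\Gamma_qH\|\leq\frac{3n\kappa}{q}\leq\frac{6n\kappa^2}{g}.\qedhere
\]
\end{proof}

We can now prove the main result. It also covers the normalized residual used in \cite{guo},
\[
\mathrm{NRes}(X)=\frac{\|\Q(X)\|}{\|X\|(\|A\|\|X\|+\|B\|)+\|C\|}.
\]

\begin{theorem}\label{thmB}
Let $A,B,C$ satisfy \eqref{data}, and let $X_0=0$. For any schedule and any $K\geq n+2$, put
\[
\Delta_K=2^{19}\,n^7\sqrt{\theta_{n^3}(m_n,\ldots,m_{K-2})}.
\]
Then
\[
\|\Q(X_K)\|\leq\|(S-X_{K-1})^2\|\leq\Delta_K .
\]
If moreover $Se=e$ and $\Delta_K\leq1/4$, then $\mathrm{NRes}(X_K)\leq2\Delta_K$.
\end{theorem}

\begin{proof}
Let $E=S-X_{K-1}$, and take $\theta$ and $h$ from Lemma \ref{height} with $K-1$ in place of $K$. Then $h\geq\theta^{-1/2}/2$. Lemmas \ref{height} and \ref{product} give
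\[
\|E^2\|\leq\frac{64n^2}{h^4}\cdot2400\,n^5\sum_{s,t=1}^h\max(s,t)\leq\frac{153600\,n^7}{h}\leq\Delta_K .
\]
By \eqref{res}, $0\leq\Q(X_K)\leq A(X_K-X_{K-1})^2\leq AE^2$. As $\|A\|\leq1$, the first assertion follows.

If $Se=e$, then $Ee\geq(1-\|X_{K-1}\|)e$, so $(1-\|X_{K-1}\|)^2\leq\|E^2\|\leq1/4$. Hence $\|X_K\|\geq\|X_{K-1}\|\geq1/2$. By \eqref{data}, $Ae\leq-Be$, so $\|B\|\geq\|A\|$. The denominator of $\mathrm{NRes}(X_K)$ is therefore at least $\|A\|/2$, and it is positive because $C\neq0$. The numerator is at most $\|A\|\Delta_K$.
\end{proof}

For Newton's method, the first term of \eqref{theta} gives $\Delta_K\leq2^{19}n^72^{-(K-n-1)/2}$. This proves the bound stated in \eqref{headline}.

\section{Examples and the Choice of Schedule}

The examples below are analysed exactly. The first shows that $n$ Newton steps can be necessary.

\begin{example}\label{ex1}
Let $n\geq2$, $\delta=1/12$ and $B=-I$. The nonzero entries of $A$ and $C$ are
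\[
A_{i,i+1}=1-\delta,\quad C_{i,\max(i-1,1)}=\delta\quad(i<n),\qquad C_{n,n-1}=1 .
\]
The matrix $A+C$ is stochastic and irreducible. The difference between level and phase changes only in the transition $C_{11}$, which lowers it. So the drift is negative and the QBD is positive recurrent.

Only the entries $x_i=X_{i,\max(i-1,1)}$ can be nonzero, and \eqref{qme} becomes $x_n=1$ and $x_i=\delta+(1-\delta)x_{i+1}x_i$ for $i<n$. A Newton step $x\mapsto x'$ satisfies $x_n'=1$ and
\[
x_i'=\delta+(1-\delta)\big[x_{i+1}x_i'+x_i(x_{i+1}'-x_{i+1})\big].
\]
We claim that after $k\leq n$ steps, $x_i=1$ for $i>n-k$ and $x_i\leq1/2$ for $i\leq n-k$. Indeed, if $x_{i+1}=1$, the formula gives $x_i'=1$. If $x_{i+1}\leq1/2$, admissibility gives $x_i\leq2\delta$. Then $x_i'\leq3\delta+x_i'/2$, so $x_i'\leq1/2$.

For $1\leq k<n$, the residual in row $i=n-k$ is therefore $\delta(1-x_i)\geq1/24$. Since $\|C\|=1$, we have $\|\Q(X_k)\|\geq1/24$ for all $k<n$.
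\end{example}

For the symmetric random walk the residual is $\Pi_K^2/2$. One more phase is enough to slow the worst-case decay to order $\Pi_K$.

\begin{example}\label{ex2}
Let $0<\delta\leq1/2$, $B=-I$ and
\[
A=\begin{pmatrix}1-\delta&0\\0&1/2\end{pmatrix},\qquad
C=\begin{pmatrix}0&\delta\\0&1/2\end{pmatrix},\qquad
X=\begin{pmatrix}0&y\\0&x\end{pmatrix}.
\]
The equations are $x=(1+x^2)/2$ and $y=\delta+(1-\delta)xy$, with minimal solution $x=y=1$. We have $x_{k,s}=1-\Pi_k\tau_s$. Put $a_k=\delta+(1-\delta)\Pi_k$. Admissibility gives $y_k\leq\delta/a_k\leq\delta/\Pi_k$. So for any fixed schedule and $k$, $\|S-X_k\|\to1$ as $\delta\to0$.

The first step of stage $k$ satisfies
\[
a_k(y_{k,1}-y_k)=(\delta-a_ky_k)+(1-\delta)y_k\Pi_k/2,
\]
and both terms on the right are nonnegative. Suppose that all entries of the schedule are at most $\mx$ and that $\Pi_k\geq\delta$. Then $a_k\leq2\Pi_k$, and hence
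\begin{equation}\label{ylow}
y_{k+1}\geq y_{k,1}\geq\frac{\delta}{2\Pi_k},\qquad y_{k,1}-y_k\geq\frac{y_k}{8}.
\end{equation}
For $k\geq1$, use the first inequality at stage $k-1$ together with \eqref{tau}. This gives
\[
y_{k+1}-y_k\geq\frac{\delta}{16(\mx+1)\Pi_k},
\]
which also holds for $k=0$ because $y_{0,1}=\delta$. By \eqref{res},
\begin{equation}\label{plateau}
\|\Q(X_{k+1})\|\geq(1-\delta)\,\frac{\Pi_k\tau_{m_k-1}^2}{2}\,(y_{k+1}-y_k)>\frac{\delta}{64(\mx+1)^3}.
\end{equation}
Now let $\varepsilon$ be so small that $\delta:=64(\mx+1)^3\varepsilon\leq1/2$. Since $\|\Q(0)\|>\varepsilon$, every schedule bounded by $\mx$ satisfies
\begin{equation}\label{lower}
\|\Q(X_K)\|\leq\varepsilon\quad\Longrightarrow\quad\Pi_K<64(\mx+1)^3\varepsilon .
\end{equation}

For each $n\geq2$, \eqref{lower} also holds for an irreducible positive recurrent QBD. First add phases that step down into phase $2$ with probability one. Then modify every phase as follows: with probability $\eta$ step down into phase $2$, with probability $\eta^2$ step down into a uniformly chosen phase, and otherwise act as before. The phase process is now irreducible. Its stationary mass outside phase $2$ is $O(\eta^2)$, so the drift is $-\eta+O(\eta^2)<0$ for small $\eta>0$. At $\eta=0$, the operator $f'(X_k)$ is block triangular with respect to rows and has spectral radius $x_k<1$. So each iterate is continuous at $\eta=0$. Only finitely many of the strict inequalities \eqref{plateau} are involved, and they persist for small $\eta$.
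\end{example}

\begin{example}\label{ex3}
Theorem \ref{thmB} has no analogue for general systems \eqref{sys}. Append the equation $z=y^2$ to the two scalar equations of Example \ref{ex2}, take $\delta=2^{-k}$ with $k\geq2$, and run Newton's method. Then $y_{k-2}\leq1/4$, while $y_{k+1}\geq1/2$ by \eqref{ylow}. By \eqref{res}, the residual of the third equation at step $j$ is $(y_j-y_{j-1})^2$. This is at least $1/144$ for some $j\in\{k-1,k,k+1\}$, and $k$ is arbitrary.
\end{example}

Let $\mathcal{K}_m(n,\varepsilon)$ be the largest number of stages that the constant schedule $m_k\equiv m$ needs to reach $\|\Q(X_K)\|\leq\varepsilon$ for the first time, over all data \eqref{data} of order $n$. To compare schedules, let one residual evaluation with its back substitution cost one unit, and let a factorization cost $\sigma\geq0$ units. Stage $k$ then costs $\sigma+m_k$. Define
\[
\mu(\sigma)=\max_{m\geq1}\frac{\log(1/\tau_m)}{\sigma+m}.
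\]
By \eqref{tau} the maximum is attained. Let $m_*$ be a maximizer.

\begin{theorem}\label{thmC}
Let $n\geq2$, $0<\varepsilon<1/24$ and $X_0=0$.
\begin{itemize}
\item[(a)] For Newton's method,
\[
\max\Big\{n,\ \log_2\frac1\varepsilon-9\Big\}\leq\mathcal{K}_1(n,\varepsilon)\leq n+14\log_2n+2\log_2\frac1\varepsilon+40 .
\]
\item[(b)] For fixed $n$ and $m$, as $\varepsilon\to0$,
\[
\mathcal{K}_m(n,\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\tau_m)}+O\Big(\log\log\frac1\varepsilon\Big).
\]
\item[(c)] For fixed $n$ and $\sigma$, as $\varepsilon\to0$, the constant schedule $m_*$ reaches residual $\varepsilon$ at a worst-case cost of
\[
\frac{\log(1/\varepsilon)}{\mu(\sigma)}+O\Big(\log\log\frac1\varepsilon\Big).
\]
No rule for choosing the $m_k$ lowers the worst-case cost by more than $O(\log\log(1/\varepsilon))$, even if it depends on the data, the iterates and $\varepsilon$.
\end{itemize}
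All three statements remain true if only irreducible positive recurrent QBDs are allowed.
\end{theorem}

\begin{proof}
(a) The upper bound follows from \eqref{headline}, and Example \ref{ex1} gives the lower bound $n$. If $2^9\varepsilon\leq1/2$, then \eqref{lower} with $\mx=1$ gives the other lower bound. If $2^9\varepsilon>1/2$, that bound is less than $1$.

(b) Theorem \ref{thmB} and the second term of \eqref{theta} give $\|\Q(X_K)\|=O(K^{n^3/2}\tau_m^K)$, with a constant depending only on $n$ and $m$. This proves the upper bound. The lower bound is \eqref{lower} with $\mx=m$.

(c) The first statement follows from (b). For the second, let $\mx=\lceil\log(1/\varepsilon)/\mu(\sigma)\rceil$. For small $\varepsilon$ we have $\delta=64(\mx+1)^3\varepsilon\leq1/2$, so we may take the corresponding QBD of Example \ref{ex2}. A run in which some $m_k$ exceeds $\mx$ costs more than $\log(1/\varepsilon)/\mu(\sigma)$. By \eqref{lower}, every other run that reaches residual $\varepsilon$ costs
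\[
\sum_{k<K}(\sigma+m_k)\geq\frac{\log(1/\Pi_K)}{\mu(\sigma)}>\frac{\log(1/\delta)}{\mu(\sigma)}=\frac{\log(1/\varepsilon)}{\mu(\sigma)}-O\Big(\log\log\frac1\varepsilon\Big).\qedhere
\]
\end{proof}

The value $m_*$ is easy to compute. Let $\lambda_m=\log(1/\tau_m)$. The increments $\lambda_{m+1}-\lambda_m=-\log(1-\tau_m/2)$ decrease. Hence the thresholds $\lambda_m/(\lambda_{m+1}-\lambda_m)-m$ increase, and $m+1$ is better than $m$ exactly when $\sigma$ exceeds the $m$th threshold. Table \ref{tab} lists the first cases. In particular, the choice $m=2$ made experimentally in \cite{guo} is optimal in the sense of Theorem \ref{thmC}(c) when a factorization costs between about $1.41$ and $2.72$ units.

\begin{table}[ht]
\centering
\caption{Optimal number of steps per factorization (thresholds rounded)}\label{tab}
\vspace{1mm}
\begin{tabular}{|c|c|c|c|c|}\hline
$\sigma$ & $0$ to $1.41$ & $1.41$ to $2.72$ & $2.72$ to $4.19$ & $4.19$ to $5.79$\\\hline
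$m_*$ & 1 & 2 & 3 & 4\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

In exact arithmetic and from a zero start, the Newton and Newton-Shamanskii methods meet a residual tolerance for a QBD after a number of stages bounded in terms of the tolerance and the number of phases alone. For Newton's method the worst case is $\Theta(n+\log(1/\varepsilon))$, with exact leading terms when either parameter is fixed. For fixed $n$, an explicit constant schedule minimizes the worst-case cost to leading order. For general monotone quadratic systems, the error is controlled by a perturbation of the constant term whose size is independent of the coefficients.

We have not optimized the constants, and the lower-order terms in Theorem \ref{thmC}(b) and (c) grow polynomially with $n$. We do not know whether $\log_2(1/\varepsilon)+O(n)$ Newton steps always suffice, and we have not studied rounding errors.

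\end{document}
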